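# A Short Proof of the Rademacher Bound for Co-Regularized Kernel Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenberg and Bartlett determined, up to a constant factor, the Rademacher complexity of the hypothesis class of co-regularized least squares. We give a one-page proof of their theorem from first principles. After adding one coordinate for each unlabeled point, the admissible pairs of predictors form the unit ball of a subspace, and their trace formula comes from an orthogonal projection. The lower bound then needs only the triangle and Cauchy–Schwarz inequalities. We construct no new reproducing kernel Hilbert space, and we do not quote the Kahane–Khintchine inequality. The lower bound was originally printed with the constant $2^{-1/4}$, for which it is false. We prove it with the best possible constant, $2^{-1/2}$.

## 1 Introduction

Co-regularized least squares (CoRLS) [7] learns one predictor in each of two reproducing kernel Hilbert spaces (RKHSs), charges them for disagreeing on unlabeled points, and returns their average. The charge shrinks the set of possible outputs. The main theorem of Rosenberg and Bartlett [5, Thm 3] measures this effect: it bounds the Rademacher complexity of that set, above and below, by an explicit function of the two kernel matrices.

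The proof in [5] is a long matrix computation. Sindhwani and Rosenberg [8] found the simplest alternative that we know of, and their method was extended to more general regularizers in [6]. They build a single RKHS whose norm incorporates the disagreement penalty, derive its kernel, and apply the known complexity bounds for a ball in an RKHS. In both approaches the lower bound rests on a separate theorem, the Kahane–Khintchine inequality. Its sharp form is due to Szarek [10] for scalars and Hilbert spaces, and to Latała and Oleszkiewicz [3] for all normed spaces. Tang and Tkocz [11] recently obtained the scalar case by comparing first and third moments.

In this paper we shorten both halves of the argument. We replace the construction of an RKHS by a projection away from finitely many explicit vectors. We then follow the third-moment strategy of [11], proving its key estimate directly for vectors by the triangle inequality.

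The statement needs one correction. Lemma 2 of [5] has the constant $1/\sqrt2$ in an inequality between squared quantities, where $1/2$ belongs. As a result, the printed lower bound is too large by a factor of $2^{1/4}$. We give a counterexample to the printed bound and prove the theorem in its original generality with optimal constants. The upper bound, which is the half used for generalization, is unchanged. The correct constant also appears in Sun's analogous theorem for multi-view Laplacian SVMs [9].

Section 2 describes the algorithm. We state the results in Section 3, compare our argument with earlier ones in Section 4, and give the proofs in Section 5.

## 2 Co-Regularized Least Squares

Let $\mathcal F$ and $\mathcal G$ be RKHSs of real functions on a set $\mathcal X$, with kernels $k_{\mathcal F}$ and $k_{\mathcal G}$. Fix labeled points $x_1,\dots,x_\ell$ and unlabeled points $z_1,\dots,z_u$ in $\mathcal X$, and parameters $\gamma_{\mathcal F},\gamma_{\mathcal G}>0$ and $\lambda\ge0$. Define the penalty

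$$
\Omega(f,g):=\gamma_{\mathcal F}\|f\|_{\mathcal F}^2+\gamma_{\mathcal G}\|g\|_{\mathcal G}^2+\lambda\sum_{j=1}^u\,[f(z_j)-g(z_j)]^2 .
$$

Given a nonnegative loss $\hat L$ on the labeled data, CoRLS minimizes $\hat L+\Omega$ over $\mathcal F\times\mathcal G$ and outputs $(f+g)/2$.

### 2.1 Notation

We name the blocks of the kernel matrices as in [5]. For $1\le i,n\le\ell$ and $1\le j,m\le u$, let

$$
A_{jm}=k_{\mathcal F}(z_j,z_m),\qquad B_{in}=k_{\mathcal F}(x_i,x_n),\qquad C_{ji}=k_{\mathcal F}(z_j,x_i).
$$

Let $D$, $E$, $F$ be the corresponding matrices for $k_{\mathcal G}$, and put

$$
M:=\gamma_{\mathcal F}^{-1}A+\gamma_{\mathcal G}^{-1}D,\qquad J:=\gamma_{\mathcal F}^{-1}C-\gamma_{\mathcal G}^{-1}F .
$$

The matrix $M$ is positive semidefinite, so $I+\lambda M$ is invertible. A prime denotes transposition, $J_{\cdot i}$ is the $i$th column of $J$, and $e_1,\dots,e_u$ is the standard basis of $\mathbf R^u$.

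## 3 Results

### 3.1 The Function Class and Its Complexity

If $\hat L(0,0)\le1$, comparison with the pair $(0,0)$ shows that every minimizer has $\Omega\le1$. The output of CoRLS then belongs to

$$
\mathcal J:=\{(f+g)/2 \;:\; f\in\mathcal F,\ g\in\mathcal G,\ \Omega(f,g)\le1\}.
$$

Let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs, and let $\mathbb E$ denote the average over them. With the normalization of [5], the empirical Rademacher complexity of $\mathcal J$ is

$$
\hat R_\ell(\mathcal J):=\mathbb E\sup_{\varphi\in\mathcal J}\Big|\frac2\ell\sum_{i=1}^\ell\sigma_i\varphi(x_i)\Big|
=\frac1\ell\,\mathbb E\sup_{\Omega(f,g)\le1}\Big|\sum_{i=1}^\ell\sigma_i\,[f(x_i)+g(x_i)]\Big|. \tag{1}
$$

### 3.2 Theorems

The following is Theorem 3 of [5], with the lower constant corrected.

**Theorem 1.** *In the setting of Section 2,*

$$
\frac1{\sqrt2}\,\frac U\ell\;\le\;\hat R_\ell(\mathcal J)\;\le\;\frac U\ell ,
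$$

*where $U\ge0$ is given by*

$$
U^2=\gamma_{\mathcal F}^{-1}\operatorname{tr}(B)+\gamma_{\mathcal G}^{-1}\operatorname{tr}(E)-\lambda\operatorname{tr}\!\big(J'(I+\lambda M)^{-1}J\big).
$$

The kernel matrices may be singular, and the points need not be distinct. Neither constant can be improved.

**Proposition 1.** *For every $\ell\ge2$, every $u$, and every $\lambda\ge0$, each of the two bounds in Theorem 1 is attained by an example with $U>0$. In particular, the lower bound fails with $2^{-1/4}$ in place of $2^{-1/2}$.*

## 4 Discussion

The known proofs, and ours, have two tasks. One is to write $\ell\hat R_\ell(\mathcal J)$ as $\mathbb E\|\sum_i\sigma_ia_i\|$ for vectors with $\sum_i\|a_i\|^2=U^2$. The other is to compare this expectation with $U$.

### 4.1 Finding the Vectors

Rosenberg and Bartlett restrict to the span of the data, remove the null spaces of the kernel matrices, and diagonalize them. They then apply the Sherman–Morrison–Woodbury formula and translate back to the original blocks.

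Sindhwani and Rosenberg work with the combined predictor, whose squared norm is the least penalty among the pairs that produce it. One must show that this defines a Hilbert space and then establish its reproducing kernel. That construction has uses well beyond Theorem 1, but the theorem does not require it, because the supremum in (1) already ranges over pairs.

We keep the pairs and store their disagreements in extra coordinates. The inner product remains that of a direct sum, so the original kernels still represent evaluation, and $I+\lambda M$ appears as a Gram matrix.

These devices are familiar from other settings. Freund and Schapire [2], for example, add one coordinate per data point in their analysis of the perceptron. The projection is the computation behind the posterior variance of a Gaussian process observed with noise [4, Ch. 2], and co-training is given a Gaussian process treatment in [12]. Up to normalization, the Gram matrix of our vectors $a_i$ is the co-regularization kernel matrix of [8].

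### 4.2 Comparing the Moments

For a scalar Rademacher sum $S$, the estimate $\mathbb E|S|^3\le2\,\mathbb E|S|^2\,\mathbb E|S|$ and its combination with Cauchy–Schwarz are due to Tang and Tkocz [11, Lemma 1 and §5.2]. They prove the estimate by majorization. In their §5.1 they prove it again by conditioning on all but one sign, using an integral identity from [1] and a convexity argument. Passing from the scalar inequality to Hilbert space takes a further argument [10, Remark 3].

We use the same conditioning, but the elementary inequality (5) below replaces the integral identity, the convexity argument, and the passage to vectors. We also need none of the Fourier analysis on the cube used in [3].

## 5 Proofs

### 5.1 Proof of Theorem 1

#### 5.1.1 Adding Coordinates

Give $\mathcal F\times\mathcal G\times\mathbf R^u$ the inner product

$$
\big\langle(f,g,r),(\tilde f,\tilde g,\tilde r)\big\rangle:=\gamma_{\mathcal F}\langle f,\tilde f\rangle_{\mathcal F}+\gamma_{\mathcal G}\langle g,\tilde g\rangle_{\mathcal G}+r'\tilde r .
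$$

To the labeled and unlabeled points, associate the vectors

$$
\begin{aligned}
v_i&:=\big(\gamma_{\mathcal F}^{-1}k_{\mathcal F}(x_i,\cdot),\ \gamma_{\mathcal G}^{-1}k_{\mathcal G}(x_i,\cdot),\ 0\big),\\
w_j&:=\big(\sqrt\lambda\,\gamma_{\mathcal F}^{-1}k_{\mathcal F}(z_j,\cdot),\ -\sqrt\lambda\,\gamma_{\mathcal G}^{-1}k_{\mathcal G}(z_j,\cdot),\ -e_j\big).
\end{aligned}
$$

For any $h=(f,g,r)$, the reproducing property gives

$$
\langle h,v_i\rangle=f(x_i)+g(x_i),\qquad \langle h,w_j\rangle=\sqrt\lambda\,[f(z_j)-g(z_j)]-r_j. \tag{2}
$$

Let $\mathcal N:=\{w_1,\dots,w_u\}^\perp$. By (2), each pair $(f,g)$ extends to exactly one $h=(f,g,r)\in\mathcal N$, and this $h$ has $\|h\|^2=\Omega(f,g)$. The supremum in (1) is therefore a supremum over the unit ball of $\mathcal N$.

#### 5.1.2 Projecting

Substituting $h=v_i$ and $h=w_m$ into (2) yields

$$
\|v_i\|^2=\gamma_{\mathcal F}^{-1}B_{ii}+\gamma_{\mathcal G}^{-1}E_{ii},\qquad
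\langle v_i,w_j\rangle=\sqrt\lambda\,J_{ji},\qquad
\langle w_m,w_j\rangle=(I+\lambda M)_{jm}.
$$

The orthogonal projection of $v_i$ onto $\mathcal N$ has the form $a_i=v_i-\sum_m c_mw_m$, and the conditions $\langle a_i,w_j\rangle=0$ say that $(I+\lambda M)c=\sqrt\lambda\,J_{\cdot i}$. Hence

$$
\|a_i\|^2=\langle a_i,v_i\rangle=\|v_i\|^2-\lambda\,J_{\cdot i}'(I+\lambda M)^{-1}J_{\cdot i}.
$$

Put $S:=\sum_i\sigma_ia_i\in\mathcal N$. The signs are independent and have mean zero, so

$$
\mathbb E\|S\|^2=\sum_{i=1}^\ell\|a_i\|^2=U^2. \tag{3}
$$

Since $\langle h,v_i\rangle=\langle h,a_i\rangle$ for $h\in\mathcal N$, equations (1) and (2) give

$$
\ell\,\hat R_\ell(\mathcal J)=\mathbb E\sup_{h\in\mathcal N,\ \|h\|\le1}|\langle h,S\rangle|=\mathbb E\|S\|. \tag{4}
$$

#### 5.1.3 Bounding the Expectation

By (3) and Cauchy–Schwarz, $\mathbb E\|S\|\le U$. This is the upper bound.

For the lower bound, note that any vectors $s,t$ satisfy $\|s\|s-\|t\|t=\|s\|(s-t)+(\|s\|-\|t\|)\,t$. By the triangle inequality,

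$$
\big\|\,\|s\|s-\|t\|t\,\big\|\le(\|s\|+\|t\|)\,\|s-t\|. \tag{5}
$$

Fix every sign except $\sigma_i$, and write $\mathbb E_i$ for the average over $\sigma_i$. Let $s$ and $t$ be the values of $S$ at $\sigma_i=1$ and $\sigma_i=-1$. Then $s-t=2a_i$, so (5) gives

$$
\mathbb E_i\big[\|S\|\,\langle S,\sigma_ia_i\rangle\big]
=\tfrac12\big\langle\|s\|s-\|t\|t,\ a_i\big\rangle
\le(\|s\|+\|t\|)\,\|a_i\|^2
=2\|a_i\|^2\,\mathbb E_i\|S\| .
$$

Average over the other signs and sum over $i$. Since $\sum_i\langle S,\sigma_ia_i\rangle=\|S\|^2$, we obtain $\mathbb E\|S\|^3\le2U^2\,\mathbb E\|S\|$. Cauchy–Schwarz now gives

$$
U^4=\big(\mathbb E\|S\|^2\big)^2\le\mathbb E\|S\|\cdot\mathbb E\|S\|^3\le2U^2\big(\mathbb E\|S\|\big)^2 .
$$

Thus $\mathbb E\|S\|\ge U/\sqrt2$, the case $U=0$ being trivial. By (4), this is the lower bound. $\square$

### 5.2 Proof of Proposition 1

Take $\mathcal X=\mathbf R$, $k_{\mathcal F}(x,y)=k_{\mathcal G}(x,y)=xy$, and $\gamma_{\mathcal F}=\gamma_{\mathcal G}=1$, with arbitrary unlabeled points. Then $J=0$, so $U^2=2\sum_ix_i^2$.

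The predictors are $f(x)=\alpha x$ and $g(x)=\beta x$. We have $\Omega(f,g)\ge\alpha^2+\beta^2$, with equality when $\alpha=\beta$. The maximum of $|\alpha+\beta|$ subject to $\Omega\le1$ is therefore $\sqrt2$, and (1) becomes

$$
\ell\,\hat R_\ell(\mathcal J)=\sqrt2\;\mathbb E\Big|\sum_{i=1}^\ell\sigma_ix_i\Big| .
$$

For the labeled points $1,0,\dots,0$, this equals $\sqrt2=U$, so the upper bound is attained. For the labeled points $1,1,0,\dots,0$, it equals $\sqrt2\,\mathbb E|\sigma_1+\sigma_2|=\sqrt2$, while $U=2$. So the lower bound is attained, and $\ell\hat R_\ell(\mathcal J)=2^{-1/2}U<2^{-1/4}U$. $\square$

## 6 Conclusions

The Rosenberg–Bartlett bound follows, with optimal constants, from one projection and one moment estimate. The proof also explains the formula for $U^2$. Its first two terms are the total squared length of the vectors representing the labeled points. Its last term is the squared length they lose when projected orthogonally to the vectors representing the unlabeled points.
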